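# Tight Sample Complexity of M-ary Hypothesis Testing under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed inference, each sample is quantized to one of $D$ messages before the learner sees it. The cost of this constraint is known for two hypotheses, but for $M$ hypotheses the known non-interactive bounds range from linear to quadratic in $M$. We determine the worst-case sample complexity up to universal constants, for every $M$, every $D$ and every small Hellinger separation, both with and without sequential interaction. The main tool is a reverse data processing inequality that holds for all pairs of $M$ distributions at once. Interaction is known to be useless for two hypotheses. We show that for $M$ hypotheses it can reduce the dependence on $M$ from linear to logarithmic.

## 1 Introduction

Choosing among finitely many distributions is a basic step in classification, detection and density estimation. If $M$ candidates are separated by $\delta$ in squared Hellinger distance, then $O(\delta^{-1}\ln M)$ samples identify the correct one. In sensor networks and federated learning, however, the learner receives only a short message about each sample.

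Information monotonicity says that quantization shrinks every $f$-divergence. Designing a protocol requires a converse: a quantizer that retains a guaranteed share of the divergence. Pensia et al. (2024) proved a sharp converse for two distributions and settled binary testing. For $M$ distributions, their work leaves a polynomial gap. The difficulty is that $\binom M2$ pairs compete for the same messages, and each pair may carry its information at different likelihood-ratio scales.

We close this gap. Table 1 summarizes the rates, with
$$\Lambda=\ln(1/\delta),\qquad \ell=\ln(1+D/\Lambda).$$

**Table 1:** Worst-case sample complexity, up to universal constants.

| Protocol | Upper bound from binary tests | Optimal rate (this work) |
|---|---|---|
| Non-interactive | $\frac{M^2\ln M}{\delta}\left(1+\frac\Lambda D\right)$ | $\frac1\delta\left(\ln M+\frac{M\ln M}{\ell}+\frac{M\ln\Lambda}{\ln D}\right)$ |
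| Sequentially interactive | $\frac{M\ln M}{\delta}\left(1+\frac\Lambda D\right)$ | $\frac1\delta\left(\ln M+\frac M\ell\right)$ |

We make three **contributions**:

1. We construct a random quantizer that retains, in expectation, a guaranteed share of every pairwise squared Hellinger distance (Theorem 4.4).
2. We prove matching upper and lower bounds on the sample complexity, jointly in $M$, $D$ and $\delta$, for both kinds of protocol (Theorem 5.2).
3. We determine the value of interaction. For one-bit messages it saves a factor $\Theta(\ln M)$, and for longer messages it can save a factor $\Theta(M/\ln M)$.

## 2 Related work

Tsitsiklis (1988) showed that $\binom M2$ distinct quantizers suffice for the optimal error exponent in decentralized detection. That result is asymptotic and does not compare the cost with unquantized testing. Bhatt et al. (2021) studied how much mutual information a quantizer can retain, and found a logarithmic loss caused by the many scales of the likelihood ratio.

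The closest work is Pensia et al. (2024). For two hypotheses, they show that quantization costs a factor $\Theta(1+\Lambda/D)$ in the worst case. Running their test on all pairs, or in a knockout tournament, gives the earlier upper bounds in Table 1. Using Braverman et al. (2016), they also show that a linear dependence on $M$ is unavoidable for constant $D$. Kazemi et al. (2025) proved that sequential interaction does not improve the order of the sample complexity when $M=2$.

Related lower bounds are known for specific families, including the hide-and-seek problem (Shamir, 2014) and models with sub-Gaussian scores (Barnes et al., 2020). Acharya et al. (2022) found a logarithmic benefit of interaction in sparse estimation. Gopi et al. (2020) studied testing and selection under local privacy, with separation in total variation. Our first hard family combines hide-and-seek with the multiscale idea behind the binary lower bounds.

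Our upper bounds use the barrier method of Batson et al. (2012), density nets (Chan et al., 2006), and a halving schedule as in median elimination (Even-Dar et al., 2006).

## 3 Testing under communication constraints

All distributions live on a finite set $\mathcal X$ of arbitrary size. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ denotes a sufficiently large universal constant. Throughout, $M,D\ge2$ and $0<\delta\le10^{-3}$.

The squared Hellinger distance and the triangular discrimination are
$$h^2(p,q)=\frac12\sum_x\left(\sqrt{p(x)}-\sqrt{q(x)}\right)^2,\qquad \Delta(p,q)=\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)}.$$
The function $h$ is a metric bounded by 1, and $2h^2\le\Delta\le4h^2$. A family $p_1,\dots,p_M$ is **$\delta$-separated** if $h^2(p_i,p_j)\ge\delta$ for all $i\ne j$.

A $D$-level **quantizer** is a map $T:\mathcal X\to[D]$, and $Tp$ is the law of $T(X)$ for $X\sim p$. For a pair $e=(i,j)$ with $i\ne j$, write
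$$h_e^2(T)=h^2(Tp_i,Tp_j),\qquad f_e(T)=\frac{h_e^2(T)}{h^2(p_i,p_j)}.$$
By information monotonicity, $f_e(T)\le1$, and refining $T$ cannot decrease $f_e(T)$.

In a protocol, $n$ users hold independent samples from an unknown member of a known family. User $s$ sends $T_s(X_s)\in[D]$. The protocol is **non-interactive** if the quantizers depend only on public coins. It is **sequentially interactive** if $T_s$ may also depend on earlier messages. The learner must identify the hypothesis with probability at least $0.9$ under each $p_i$.

Let $N_{\rm non}(M,D,\delta)$ and $N_{\rm int}(M,D,\delta)$ be the smallest $n$ such that every $\delta$-separated family has a protocol of the respective kind. Private coins add no power, since they can be made public.

We use two elementary facts. For independently drawn public quantizers, the Bhattacharyya bound gives
$$\Pr\nolimits_i[\text{likelihood of }j\ge\text{likelihood of }i]\le\exp\Big(-\sum_s\mathbb E\,h^2_{(i,j)}(T_s)\Big).\tag{1}$$
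Also,
$$\ell\le\ln D,\qquad \frac{\ln\Lambda}{\ln D}\le1+\frac{2\Lambda}{D}\le1+\frac2\ell.\tag{2}$$

## 4 Quantizing for all pairs at once

Fix a $\delta$-separated family. Proofs for this section are in Appendix A.

### 4.1 From all pairs to M pairs

Squared Hellinger distances are quadratic forms in vectors indexed by the $M$ hypotheses. As a result, any weighted average over pairs is controlled by only $M$ of them.

**Lemma 4.1 (Reduction to $M$ pairs).** Let $w$ be a probability distribution on a set $E$ of pairs. There are $e_1,\dots,e_M\in E$, possibly with repetitions, such that every quantizer $T$ satisfies
$$\sum_{e\in E}w_ef_e(T)\ge\frac1{4M}\sum_{a=1}^Mf_{e_a}(T).$$

### 4.2 Local sets of pairs

Preserving one pair up to a constant takes $O(\Lambda)$ levels, so treating $b$ pairs separately takes $O(\Lambda)^b$ levels. Nearby pairs can share the factor $\Lambda$.

Call a set of pairs **local** if there is a distribution $\mu$ such that every $(i,j)$ in the set satisfies
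$$\max\{h(p_i,\mu),h(p_j,\mu)\}\le3h(p_i,p_j).$$
A single pair is local, and so is every subset of a local set.

**Lemma 4.2 (A shared scale).** For any local set of $b$ pairs, there is a quantizer $T$ with at most $\Lambda e^{8b}$ levels such that $f_e(T)\ge1/8$ for each pair in the set.

### 4.3 A simultaneous reverse data processing inequality

Define
$$B(G)=1+\frac M\ell+\frac{G\ln\Lambda}{\ln D}.$$
The two lemmas and the minimax theorem give the following.

**Proposition 4.3.** If $E$ is a union of at most $G$ local sets, then some random $D$-level quantizer satisfies $\mathbb Ef_e(T)\gtrsim1/B(G)$ for all $e\in E$.

For each $i$, order the hypotheses by increasing distance from $p_i$, breaking ties arbitrarily. Let $\operatorname{rank}_i(j)$ be the position of $j$, so that $\operatorname{rank}_i(i)=1$.

**Theorem 4.4 (Simultaneous reverse data processing).** For every $m\in[M]$, there is a random $D$-level quantizer $T$ such that
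$$\mathbb E\,h^2(Tp_i,Tp_j)\gtrsim\frac{h^2(p_i,p_j)}{B(M/m)}\qquad\text{whenever }\operatorname{rank}_i(j)\ge m.$$
In particular, all pairs can be preserved simultaneously up to a factor $O(B(M))$.

The dependence on $m$ matters for testing. Hypotheses of high rank are numerous and must be rejected with high confidence, but they are also cheaper to separate from the truth.

## 5 Sample complexity

### 5.1 Limits of quantization

The two non-constant terms of $B(M)$ have different causes. The term $M/\ell$ appears when all hypotheses are close together. The term $M\ln\Lambda/\ln D$ appears when distant pairs have independent scales.

**Proposition 5.1 (Hard families).**

(a) There are a $\delta$-separated family and a distribution $p_0$ with $p_j\ge p_0/2$ and $\chi^2(p_j\|p_0)=4\delta$ for all $j$, such that every $D$-level quantizer satisfies
$$\sum_{j=1}^M\chi^2(Tp_j\|Tp_0)\lesssim\delta\ell.$$

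(b) Suppose $\Lambda\ge\max\{M^4,3e^4\}$. There are a $\delta$-separated family and $\lfloor M/2\rfloor$ pairs $e_g$ in it such that every $D$-level quantizer satisfies
$$\sum_gh^2_{e_g}(T)\lesssim\frac{\delta\ln D}{\ln\Lambda}.$$

### 5.2 Optimal rates and the role of interaction

**Theorem 5.2 (Sample complexity).** For all $M,D\ge2$ and $0<\delta\le10^{-3}$,
$$N_{\rm non}\asymp\frac1\delta\left(\ln M+\frac{M\ln M}{\ell}+\frac{M\ln\Lambda}{\ln D}\right),\qquad N_{\rm int}\asymp\frac1\delta\left(\ln M+\frac M\ell\right).$$
The non-interactive upper bound is attained by deterministic quantizers.

Appendix B proves the upper bounds. Appendix C proves Proposition 5.1 and the lower bounds.

For one-bit messages, the theorem reads
$$N_{\rm non}\asymp\frac{M\ln M\,\ln(1/\delta)}{\delta},\qquad N_{\rm int}\asymp\frac{M\ln(1/\delta)}\delta.$$
For $D=\lceil\Lambda^2\rceil$ and $\ln\Lambda\ge M$, it reads
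$$N_{\rm non}\asymp\frac M\delta,\qquad N_{\rm int}\asymp\frac{\ln M}\delta.$$
In the second regime, interaction recovers the unconstrained rate. An interactive protocol can restrict attention to a neighborhood of the truth, where Lemma 4.2 applies. A non-interactive protocol must serve all neighborhoods at once.

## 6 Discussion and conclusions

We determined the worst-case cost of quantization in $M$-ary hypothesis testing. The number of pairs turns out not to be the obstacle. The rates are governed by the number of hypotheses, the number of likelihood-ratio scales, and whether those scales can be shared.

Several questions remain. Our rates are worst-case over families, and a particular family may be much easier. Users may apply different quantizers, so our results do not settle the case where all must use the same one. We also assume constant error probability and that one hypothesis is exactly correct. Finally, the proofs use the minimax theorem and make no claim about the running time needed to find the quantizers.

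## Appendix A: Proofs for reverse data processing

### A.1 Proof of Lemma 4.1

We use the upper barrier argument of Batson et al. (2012). Discard pairs of weight zero. For $e=(i,j)$, let $x_e=(\mathbf 1_i-\mathbf 1_j)/h(p_i,p_j)\in\mathbb R^M$, and let $L=\sum_ew_ex_ex_e^\top$. On the range of $L$, put $v_e=L^{-1/2}x_e\ne0$. Then $\sum_ew_ev_ev_e^\top=I$.

Starting from $A=0$ and $u=2M$, we maintain
$$A\prec uI,\qquad \Phi(u,A):=\operatorname{tr}\big[(uI-A)^{-1}\big]\le\tfrac12.$$
Given such $(u,A)$, put $R=((u+2)I-A)^{-1}$. Summing over the eigenvalues $\lambda$ of $A$,
$$\kappa:=\Phi(u,A)-\operatorname{tr}R=\sum_\lambda\frac2{(u-\lambda)(u+2-\lambda)}\ge2\operatorname{tr}R^2.$$
Thus the $w$-average of $v_e^\top R^2v_e/\kappa+v_e^\top Rv_e$ is at most 1. Choose $v=v_e$ for which this quantity is at most 1. Then $v^\top Rv<1$, so $A+vv^\top\prec(u+2)I$. The Sherman–Morrison formula gives
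$$\Phi(u+2,A+vv^\top)=\operatorname{tr}R+\frac{v^\top R^2v}{1-v^\top Rv}\le\operatorname{tr}R+\kappa=\Phi(u,A).$$

After $M$ steps we have $u=4M$, and therefore $\sum_{a=1}^Mx_{e_a}x_{e_a}^\top\preceq4ML$. Evaluate both quadratic forms at $(\sqrt{Tp_i(z)})_{i\in[M]}$ and sum over the outputs $z$. ∎

### A.2 Proof of Lemma 4.2

Denote the pairs of distributions by $(P_a,Q_a)$, $a\in[b]$, and let $\mu$ witness locality. Put
$$\omega_a=P_a+Q_a,\qquad r_a=\frac{P_a-Q_a}{\omega_a}\in[-1,1],\qquad \Delta_a=\sum_x\omega_ar_a^2\ge2\delta,$$
with $r_a=0$ where $\omega_a=0$. Call $x$ *regular for $a$* if $\mu(x)\le\omega_a(x)\le4\mu(x)$. We assign to each $x$ one label for each $a$, together with one shared scale.

**Irregular points.** If $\omega_a>4\mu$, then $\max(P_a,Q_a)>2\mu$. If $\omega_a<\mu$, then $\min(P_a,Q_a)<\mu/2$. Since $(1-1/\sqrt2)^2>1/12$, both cases give
$$\omega_a\le24\left[(\sqrt{P_a}-\sqrt\mu)^2+(\sqrt{Q_a}-\sqrt\mu)^2\right].$$
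By locality, the bracket sums over $\mathcal X$ to at most $36h^2(P_a,Q_a)\le18\Delta_a$. The irregular points therefore have $\omega_a$-mass at most $432\Delta_a$.

Label an irregular point "discarded" if $|r_a|\le1/64$. These points contribute at most $432\Delta_a/4096<\Delta_a/4$ to $\Delta_a$. Label every other irregular point by the sign of $r_a$ and the interval $(2^{-t-1},2^{-t}]$ containing $|r_a|$. This uses 12 labels.

**Regular points.** Let $u_a=r_a/\sqrt{\Delta_a}$ at points regular for $a$, and $u_a=0$ elsewhere. Then $\mathbb E_\mu u_a^2\le1$. Define
$$U=\Big(1+\frac1b\sum_au_a^2\Big)^{1/2},\qquad s=\lfloor\log_2U\rfloor.$$
We have $\mathbb E_\mu U^2\le2$ and $1\le U^2\le1/\delta$, so the shared scale $s$ takes at most $\Lambda$ values.

Label a regular point "discarded" if $|u_a|\le2^s/6$. These points contribute at most
$$\Delta_a\sum_x4\mu\,\frac{U^2}{36}\le\frac{2\Delta_a}9<\frac{\Delta_a}4.$$
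Label every other regular point by the sign of $u_a$ and the integer $t_a=\lfloor\log_2(6|u_a|/2^s)\rfloor\ge0$.

**Number of levels.** The quantizer $T$ reports $s$ and all $b$ labels. Apart from the integers $t_a$, each label has 15 possibilities. Since $U<2^{s+1}$, we have $\sum4^{t_a}\le144b$, where the sum is over the indices at which $t_a$ is defined. Hence $\sum t_a\le36b$, which leaves at most $\binom{37b}b\le(37e)^b$ choices. The number of levels is at most $\Lambda(15\cdot37e)^b\le\Lambda e^{8b}$.

**Retained divergence.** On a cell of $T$ that is not discarded for $a$, the function $r_a$ has constant sign and varies by a factor of at most 2. Summing over this cell,
$$\frac{(\sum\omega_ar_a)^2}{\sum\omega_a}\ge(\min|r_a|)\sum\omega_a|r_a|\ge\frac12\sum\omega_ar_a^2.$$
These cells carry at least half of $\Delta_a$, so $\Delta(TP_a,TQ_a)\ge\Delta_a/4$. It follows that $h^2(TP_a,TQ_a)\ge\Delta_a/16\ge h^2(P_a,Q_a)/8$. ∎

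### A.3 Proof of Proposition 4.3

There are finitely many quantizers. By the minimax theorem, it suffices to find, for each distribution $w$ on $E$, a quantizer with $\sum_ew_ef_e(T)\gtrsim1/B(G)$. Take $e_1,\dots,e_M$ from Lemma 4.1.

Suppose first that $D\le e^{16}\Lambda$. Apply Lemma 4.2 to $e_1$ alone. Keep the $D-1$ cells contributing most to its squared Hellinger distance, and merge the remaining cells, if any. Then
$$f_{e_1}(T)\ge\frac18\min\Big\{1,\frac{D-1}{e^8\Lambda}\Big\}\gtrsim\ell.$$
Lemma 4.1 gives $\sum_ew_ef_e(T)\gtrsim\ell/M\ge1/B(G)$.

Otherwise, let $\ell'=\ln(D/\Lambda)\ge16$, so that $\ell'\asymp\ell$. Put
$$g=1+\Big\lfloor\frac{\ell'}{2\ln\Lambda}\Big\rfloor\ge\frac{\ln D}{3\ln\Lambda},\qquad b=\min\Big\{M,\Big\lfloor\frac{\ell'}{16}\Big\rfloor,\Big\lceil\frac{gM}G\Big\rceil\Big\}\ge1.$$
By the pigeonhole principle, some $b$ entries of the list $e_1,\dots,e_M$ lie in at most $g$ of the local sets. Apply Lemma 4.2 to the chosen entries within each set, and report all the outputs jointly. This uses at most
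$$\Lambda^ge^{8b}\le\Lambda e^{\ell'/2}e^{\ell'/2}=D$$
levels. By information monotonicity, each chosen entry has $f_e(T)\ge1/8$. Lemma 4.1 now gives $\sum_ew_ef_e(T)\ge b/(32M)\gtrsim1/B(G)$. ∎

### A.4 Proof of Theorem 4.4

Let $\rho_i$ be the distance from $p_i$ to the hypothesis of rank $m$. The closed ball of radius $\rho_i$ around $p_i$ contains at least $m$ hypotheses. Scan these balls by increasing radius, keeping a ball if it shares no hypothesis with one already kept. At most $M/m$ balls are kept.

For each $i$, there is a kept center $i'$ with $h(p_i,p_{i'})\le2\rho_i$. If $\operatorname{rank}_i(j)\ge m$, then $\rho_i\le h(p_i,p_j)$. Both $p_i$ and $p_j$ are therefore within $3h(p_i,p_j)$ of $p_{i'}$. Grouping the pairs by $i'$ gives at most $M/m$ local sets, and Proposition 4.3 applies. ∎

## Appendix B: Upper bounds in Theorem 5.2

### B.1 The non-interactive protocol

Let $m_t=2^{2^t}$ for those $t\ge0$ with $m_t\le M$. Every rank from 2 to $M$ lies in one interval $[m_t,m_t^2)$. Put
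$$n_t=C\,B(M/m_t)\left(\frac{2^t}\delta+\mathbf 1\{t=0\}\ln M\right),\qquad n=\Big\lceil\sum_tn_t\Big\rceil.$$
Independently for each of $n$ users, choose $t$ with probability proportional to $n_t$. Then draw that user's quantizer from Theorem 4.4 with $m=m_t$.

Consider $e=(i,j)$ with $\operatorname{rank}_i(j)\in[m_t,m_t^2)$. Components $0$ and $t$ both apply to this pair, so for large $C$,
$$\mathbb E\sum_sf_e(T_s)\ge\max\{32\ln M,\ 16\delta^{-1}\ln m_t\}.$$
The summands are independent and lie in $[0,1]$. By the Chernoff bound, the sum falls below half its mean with probability at most $M^{-4}$. We can therefore fix quantizers for which every pair satisfies $\sum_sh_e^2(T_s)\ge8\ln m_t$, with $t$ determined by its rank.

By (1), maximum likelihood errs under each hypothesis with probability at most $\sum_tm_t^2m_t^{-8}<0.1$.

Finally, $\sum_t2^t\lesssim\ln M$ and $\sum_t2^t/m_t\lesssim1$. Hence
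$$n\lesssim\frac1\delta\left[\Big(1+\frac M\ell\Big)\ln M+\frac{M\ln\Lambda}{\ln D}\right]+\frac{M\ln M\ln\Lambda}{\ln D}.$$
The last term is at most $M\ln M/(\delta\ell)$, because $\ln\Lambda\le1/\delta$ and $\ell\le\ln D$. ∎

### B.2 The interactive protocol

The protocol has two phases, and each round uses fresh users. Results from Section 4 are applied to the current candidates, with their number in place of $M$.

**Elimination.** Start with $S=[M]$. While $|S|>\max\{\ell,8\}$, run rounds $t=1,2,\dots$ as follows. Apply Theorem 4.4 to $S$ with $m=\lceil|S|/8\rceil$. By (2), its loss factor is $O(1+|S|/\ell)=O(|S|/\ell)$. Give independent copies of this quantizer to $\lceil Ct|S|/(\ell\delta)\rceil$ users. Keep the $\lfloor|S|/2\rfloor$ hypotheses with the highest likelihood in this round.

Suppose the true index $i$ is in $S$. By (1), each hypothesis of rank at least $m$ ties or beats $i$ with probability at most $2^{-t}/80$. For $i$ to be eliminated, at least $\lfloor|S|/2\rfloor-(m-1)\ge|S|/4$ of them must do so. By Markov's inequality, this has probability at most $2^{-t}/20$.

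The phase thus fails with probability at most $1/20$. Since $|S|$ at least halves in each round, it uses $O(M/(\ell\delta))$ samples.

**Localization.** Let $S$ be the surviving set. Start with $\rho=1$ and any estimate $\hat\imath\in S$. We maintain the invariant that the truth is within distance $\rho$ of $p_{\hat\imath}$.

While $\rho^2\ge\delta$, let $S_\rho$ consist of the members of $S$ within distance $\rho$ of $p_{\hat\imath}$. The pairs in $S_\rho$ at distance greater than $\rho/2$ form a local set, with $\mu=p_{\hat\imath}$. Put $\varepsilon_\rho=\delta/(40\rho^2)$. Give independent copies of the quantizer from Proposition 4.3, with $G=1$, to
$$\left\lceil\frac C{\rho^2}\Big(1+\frac{|S|}\ell\Big)\ln\frac{|S|}{\varepsilon_\rho}\right\rceil$$
users. By (1) and (2), maximum likelihood over $S_\rho$ returns a hypothesis within $\rho/2$ of the truth, except with probability $\varepsilon_\rho$. Make it the new estimate, and halve $\rho$.

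At termination $\rho^2<\delta$, so the invariant forces $\hat\imath$ to be correct. The failure probabilities in this phase sum to at most $1/30$. Counting rounds backwards by $r=0,1,\dots$, we have $\rho^2\asymp4^r\delta$. The phase therefore uses at most a constant times
$$\frac{1+|S|/\ell}\delta\sum_{r\ge0}4^{-r}(\ln|S|+r+1)\lesssim\frac{(1+|S|/\ell)\ln(2|S|)}\delta$$
samples. This is $O(\delta^{-1}\ln M)$ if $\ell\ge8$, and $O(\delta^{-1}(1+1/\ell))$ otherwise.

The total error is at most $1/20+1/30<0.1$, and the total sample size is as claimed. ∎

## Appendix C: Lower bounds

Throughout this appendix, put
$$\theta=4\delta,\qquad J=\Big\lfloor\log_4\frac1{8\delta}\Big\rfloor,\qquad \pi_a=\frac{4^a\theta}J\quad(a\in[J]).$$
Then $\Lambda/3\le J\le\Lambda$ and $\sum_a\pi_a\le2/3$.

### C.1 Proof of Proposition 5.1(a)

Take $\mathcal X=\{*\}\cup([J]\times\{\pm1\}^M)$ and
$$p_0(a,\sigma)=\pi_a2^{-M},\qquad p_j(a,\sigma)=p_0(a,\sigma)(1+2^{-a}\sigma_j).$$
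All these distributions put their remaining mass on $*$. Direct calculation gives $p_j\ge p_0/2$, $\chi^2(p_j\|p_0)=\theta$, and $\Delta(p_i,p_j)=\theta$ for distinct $i,j\in[M]$. The family is therefore $\delta$-separated.

Fix an output $z$ with $P:=Tp_0(z)>0$. For uniform $\sigma$, let
$$\beta_a=\Pr[T(a,\sigma)=z],\qquad s_a=\mathbb E[\sigma\,\mathbf 1\{T(a,\sigma)=z\}].$$
For a unit vector $v$ and $\beta_a>0$, Jensen's inequality gives
$$\beta_a\,e^{\lambda\langle v,s_a\rangle/\beta_a}\le\mathbb Ee^{\lambda\langle v,\sigma\rangle}\le e^{\lambda^2/2}.$$
Optimizing over $\lambda$ and $v$ yields the standard bound $\|s_a\|_2\le\beta_a\sqrt{2\ln(1/\beta_a)}$.

Put $y_a=\pi_a\beta_a/P\le1$. The contribution of $z$ to $\sum_j\chi^2(Tp_j\|Tp_0)$ is
$$\frac1P\Big\|\sum_a\pi_a2^{-a}s_a\Big\|_2^2\le\frac{2\theta}J\Big(\sum_a\sqrt{y_a\beta_a\ln(1/\beta_a)}\Big)^2.\tag{3}$$

Let $\alpha_z=\max_a\beta_a$. If $\alpha_z=0$, the contribution vanishes. Otherwise put $\gamma_a=\beta_a/\alpha_z\le1$. Since $\gamma\le\sqrt\gamma$ and $\gamma\ln(1/\gamma)\le\sqrt\gamma$ on $[0,1]$,
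$$\beta_a\ln(1/\beta_a)\le\sqrt{\gamma_a}\,\alpha_z\ln(e/\alpha_z).$$
Moreover, $y_a=\kappa4^a\gamma_a$ for some $\kappa>0$ independent of $a$. As $y_a,\gamma_a\le1$,
$$\sum_ay_a^{1/2}\gamma_a^{1/4}\le\sum_a\min\{(\kappa4^a)^{1/2},(\kappa4^a)^{-1/4}\}<6.$$
Thus (3) is at most $72(\theta/J)\,\alpha_z\ln(e/\alpha_z)$.

For each $a$, the numbers $\beta_a$ sum to 1 over the outputs, so $\sum_z\alpha_z\le J$. The function $x\ln(e/x)$ is concave and increasing on $[0,1]$. Hence $\sum_z\alpha_z\ln(e/\alpha_z)$ is at most $D$ when $D\le J$, and at most $J\ln(eD/J)$ otherwise. In both cases it is $O(J\ln(1+D/J))=O(J\ell)$. ∎

### C.2 Proof of Proposition 5.1(b)

Let $G=\lfloor M/2\rfloor$, and let $\nu$ be uniform on the points $(a,\sigma)\in[J]^G\times\{\pm1\}$. For $g\in[G]$, define
$$p_{g,\pm}(a,\sigma)=\theta\,4^{a_g}(1\pm2^{-a_g}\sigma)\,\nu(a,\sigma).$$
These masses sum to $\sum_{t\in[J]}\pi_t\le2/3$. Both distributions put their remaining mass on a symbol $*_g$ used by no other pair. If $M$ is odd, add a point mass on a new symbol.

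Within a pair, $\Delta(p_{g,+},p_{g,-})=2\theta$. All other squared Hellinger distances are at least $1/3$. The family is therefore $\delta$-separated.

Let $Z=T(a,\sigma)$ under $\nu$, and let $q^{g,z}$ be the law of $a_g$ given $Z=z$. The symbol $*_g$ only increases a denominator in the triangular discrimination. Using $|\sigma|=1$, we obtain
$$\Delta(Tp_{g,+},Tp_{g,-})\le2\theta\,\mathbb E_Z\,R(q^{g,Z}),\qquad R(q):=\frac{(\sum_t2^tq_t)^2}{\sum_t4^tq_t}.\tag{4}$$

We claim that every distribution $q$ on $[J]$ satisfies
$$R(q)\le\frac{8\,\mathrm{KL}(q\|\mathrm{Unif}[J])}{\ln J}+\frac{32}{\sqrt J}.\tag{5}$$
Let $H=\{t:q_t\ge J^{-1/2}\}$ and $W=\sum_t4^tq_t$. By Cauchy–Schwarz, $(\sum_{t\in H}2^tq_t)^2\le q(H)W$. For the other indices, summing two geometric series gives
$$\sum_{t\notin H}2^tq_t\le\sum_t\min\{2^tJ^{-1/2},\,W2^{-t}\}\le4\sqrt{WJ^{-1/2}}.$$
Thus $R(q)\le2q(H)+32J^{-1/2}$.

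Next, write
$$\mathrm{KL}(q\|\mathrm{Unif}[J])=\sum_t\big[q_t\ln(Jq_t)-q_t+1/J\big].$$
Every summand is nonnegative. Since $J\ge e^4$, a summand with $t\in H$ is at least $q_t(\ln J)/4$. This proves (5).

The coordinates $a_g$ are independent under $\nu$, so $\sum_gI(a_g;Z)\le H(Z)\le\ln D$, where $H(Z)$ is the entropy of $Z$. Combining (4) and (5),
$$\sum_g\Delta(Tp_{g,+},Tp_{g,-})\lesssim\delta\left(\frac{\ln D}{\ln J}+\frac G{\sqrt J}\right)\lesssim\frac{\delta\ln D}{\ln\Lambda}.$$
The last step uses $G\le\Lambda^{1/4}$ and $J\asymp\Lambda$. ∎

### C.3 Lower bounds in Theorem 5.2

Let $\Pi$ be the transcript, including the public coins, and let $\mathbb P_j$ be its law under $p_j$. For a uniformly random true index $V$, Fano's inequality shows that any successful protocol has $I(V;\Pi)\gtrsim\ln M$. The first three arguments below use the family of Proposition 5.1(a).

**The term $\delta^{-1}\ln M$.** The transcript is a function of the samples and independent coins. Hence $I(V;\Pi)\le n\max_j\mathrm{KL}(p_j\|p_0)\le4n\delta$, for both kinds of protocol.

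**The non-interactive term $M\ln M/(\delta\ell)$.** Given the coins and the hypothesis, the messages are independent. Therefore
$$I(V;\Pi)\le\frac1M\sum_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac1M\sum_s\mathbb E\sum_j\chi^2(T_sp_j\|T_sp_0)\lesssim\frac{n\delta\ell}M.$$

**The interactive term $M/(\delta\ell)$.** Since $p_j\ge p_0/2$, every quantizer satisfies
$$\mathrm{KL}(Tp_0\|Tp_j)\le\chi^2(Tp_0\|Tp_j)\le2\chi^2(Tp_j\|Tp_0).$$
In the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, the quantizers are averaged under $\mathbb P_0$ for every $j$. Thus
$$K:=\frac1M\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\lesssim\frac{n\delta\ell}M.$$
By Pinsker's and Jensen's inequalities, the average success probability is at most $1/M+\sqrt{K/2}$. Success probability $0.9$ forces $K\gtrsim1$.

**The non-interactive term $M\ln\Lambda/(\delta\ln D)$.** If $\Lambda<\max\{M^4,3e^4\}$, then $\ln\Lambda\lesssim\ln M$. By (2), the term is then dominated by $M\ln M/(\delta\ell)$.

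Otherwise, use the family of Proposition 5.1(b). Some pair $e_g$ satisfies
$$\sum_s\mathbb E\,h^2_{e_g}(T_s)\lesssim\frac{n\delta\ln D}{M\ln\Lambda}.$$
Squared Hellinger distance is subadditive over independent messages, so the left side bounds $h^2$ between the two transcript laws of this pair. A successful protocol makes their total variation distance at least $0.8$, and hence their $h^2$ at least $0.32$. This gives $n\gtrsim M\ln\Lambda/(\delta\ln D)$.

Each rate in Theorem 5.2 is at most three times its largest term, which completes the proof. ∎
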